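# How many indicators does double machine learning need? Minimax rates for nonlinear latent covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The existing correction for factor-score error in double/debiased machine learning (DML) requires linear latent effects, a parametric measurement model, and latent variance that survives residualization. We determine the minimax rate for the structural coefficient without these requirements. Each latent covariate has a fixed number $p$ of locally independent indicators with unknown smooth response functions, and a learner predicts it from the observed covariates with error $\sigma\ge N^{-1/4}$. If the direct effects of the observed covariates are learned with errors $\epsilon_Y$ and $\epsilon_D$, the minimax rate is

$$(\epsilon_Y+\tau)(\epsilon_D+\tau),\qquad \tau=N^{-1/4}+\sigma^{\lfloor p/2\rfloor+1}.$$

Each pair of indicators, however noisy, thus removes two orders of bias, and an unpaired indicator removes none in the worst case. With four indicators, the prediction error may decay as slowly as $N^{-1/12}$ without loss of the root-$N$ rate. A closed-form split-half estimator attains the rate with arbitrary learners and fits no measurement model. The lower bound holds even if that model is known. We also find the optimal length of confidence intervals that assume nothing about the prediction error. For calibrated indicators, such intervals cost exactly one more pair of indicators than estimation.

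## 1. Introduction

Constructs such as ability or self-efficacy are often confounders, and they are usually measured by a handful of items. Song and Hong (2026) adjust for them within DML (Chernozhukov et al., 2018) by applying the covariance correction of Croon (2002) to residualized Bartlett scores. Their theory has three restrictions. The latent covariates must act linearly. Their conditional means must be learned faster than $N^{-1/4}$, and the correction for the noise that a learner fits is available only for linear smoothers. Finally, the latent covariance must stay positive definite after residualization, a condition that weakens as the observed covariates become more informative. These restrictions raise a basic question: how much confounding can a few noisy indicators remove beyond what the learner has already removed?

Earlier work approaches this question from three directions.

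- *Accurate measurement.* Nonlinear latent confounding can be removed when the number of proxies diverges (Feng, 2026; Deaner et al., 2026). Higher-order corrections exist for vanishing measurement error (Evdokimov & Zeleneev, 2023) and for parametric likelihoods (Bonhomme et al., 2024). For regressors generated by a learner, the leading error term can be corrected (Escanciano & Pérez-Izquierdo, 2023; Battaglia et al., 2024).
- *Proximal inference.* A fixed set of proxies suffices if exact bridge functions exist (Miao et al., 2018; Cui et al., 2024), and weakly identified bridges have been studied (Bennett et al., 2022; Wang et al., 2026). Finitely many discrete items generally provide no exact bridge for a continuous trait.
- *Optimality for black-box learners.* Sharp rates are known when all confounders are observed (Balakrishnan et al., 2023; Jin & Syrgkanis, 2024; Gu et al., 2026; Hu & Simchi-Levi, 2026).

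We know of no optimality theory that combines arbitrary learners with a fixed number of noisy indicators.

This article contributes three results. First, we prove a product bound for a split-half estimator. It needs neither exact bridges nor a lower bound on the residualized reliability (Theorem 1). Second, we obtain the minimax rate jointly in the sample size, the number of indicators, and the three learning errors (Theorem 2). Third, we show that confidence intervals obey a different sharp exponent when the quality of the prediction must be verified from the data (Theorem 3). All proofs are in the Supporting Information.

## 2. Background and definitions

### *2.1 Structural model and learners*

We observe $N$ independent copies of $(Y,D,Z,X_1,\dots,X_p)$. The observed covariates $Z$ take values in an arbitrary space. The latent covariates are $\eta\in[-1,1]^J$.

The learners are trained on separate observations, and we treat their outputs as fixed functions of $Z$. They supply a prediction $\hat q(Z)\in[-1,1]^J$ of $\eta$, such as a regression of reference indicators on $Z$. They also supply a bounded vector $\psi(Z)$ of other fitted functions, whose first entry is 1. Let $V=V(Z)\in[-1,1]^d$ consist of $\hat q(Z)$ and any moderators chosen by the analyst. The structural model is

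$$D=h_D(Z)+g_D(V,\eta)+v,\qquad Y=\theta_0D+h_Y(Z)+g_Y(V,\eta)+e, \tag{1}$$

with $E(v\mid Z,\eta)=0$ and $E(e\mid D,Z,\eta)=0$. All four functions are unknown. The *prediction error*

$$\zeta=\eta-\hat q(Z) \tag{2}$$

contains both the part of $\eta$ that $Z$ cannot explain and the error of the learner. It need not be centered or independent of $Z$.

### *2.2 Measurement model*

Each $X_j\in\mathbb R^J$ holds one indicator per latent covariate, so $p$ is the number of indicators per latent covariate. The response functions

$$E(X_j\mid Z,\eta)=f_j(V,\eta) \tag{3}$$

are unknown. Cross-loadings, discrete responses, heteroskedastic errors, and noninvariance with respect to $V$ are allowed.

### *2.3 Assumptions*

Fix a constant $B$ and an integer $K\ge1$. Put $\ell=\lfloor d/2\rfloor+1$, and fix an integer $s\ge K-1+\ell$. The $C^s$ norm is the largest supremum norm of a partial derivative of order at most $s$, and $\|\cdot\|_2$ is the $L_2(P)$ norm.

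**A1. Local independence and moments.** Given $(Z,\eta)$, the vectors $X_1,\dots,X_p$ and $(Y,D)$ are mutually independent and have eighth moments at most $B$. Also $|\psi|\le B$, $|\theta_0|\le B$, and $Ev^2\ge1/B$.

**A2. Smoothness and relevance.** The functions $g_Y,g_D,f_1,\dots,f_p$ have $C^s$ norm at most $B$. The smallest singular value of each Jacobian $\partial_\eta f_j$ is at least $1/B$.

**A3. Learning errors.** We have $E|\zeta|^{2K}\le\sigma^{2K}$. For some vector functions $c_Y,c_D$ of $C^\ell$ norm at most $B$,

$$\|h_Y-c_Y(V)'\psi\|_2\le\epsilon_Y,\qquad \|h_D-c_D(V)'\psi\|_2\le\epsilon_D. \tag{4}$$

Condition (4) holds if $\psi$ contains estimates of $h_Y$ and $h_D$ with these errors. Ordinary regressions on $Z$ also suffice (Proposition 2). No lower bound is placed on $\mathrm{Var}(\eta\mid Z)$.

### *2.4 Terminology*

We write $\mathcal P(\sigma,\epsilon_Y,\epsilon_D)$ for the set of distributions and learner outputs that satisfy (1)–(3) and A1–A3. An estimator may use the functions $V$ and $\psi$. The model is *unmoderated* if $g_Y,g_D$ and the $f_j$ do not depend on $V$. The indicators are *calibrated* if $f_j(V,\eta)=\eta$, as for Bartlett scores computed from disjoint item sets with known parameters.

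Constants $c,C>0$ may change between appearances. They depend on $B,K,s,p$, the fixed dimensions, and the stated probability level. They never depend on $N,\sigma,\epsilon_Y,\epsilon_D$, or the distribution.

## 3. Split-half DML

### *3.1 Bias of linear corrections*

Take one latent covariate with calibrated indicators. Let $\hat q=\pm1/2$ and $\zeta=\pm\sigma$ have equally likely signs, with $\zeta$ independent of $Z$, and let $g_Y=g_D=\eta^2$. Residualization turns $\eta^2$ into $2\hat q\zeta$. This term has variance $\sigma^2$ and is uncorrelated with the residualized factor score. Even with exact conditional means, uncorrected DML and Croon-DML therefore both have population bias

$$\frac{\sigma^2}{\sigma^2+Ev^2}. \tag{5}$$

They need $\sigma=O(N^{-1/4})$ for root-$N$ estimation, just as if there were no indicators.

### *3.2 Features and their order*

Divide the indicators into two disjoint halves, and compute a feature vector $\chi$ from each. We require $E|\chi|^8\le C$ and $E(\chi\mid Z,\eta)=F(V,\eta)$ with $\|F\|_{C^s}\le C$. The features have *order* $K$ if, for every $g$ with $\|g\|_{C^s}\le1$, some coefficient function $a$ with $\|a\|_{C^\ell}\le C$ satisfies

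$$|g(V,\eta)-a(V)'F(V,\eta)|\le C|\zeta|^K. \tag{6}$$

**Proposition 1 (Order of the features).** Under A1–A2, the following features have order $K$.

- (a) The *product features* $(1,X_1')'\otimes\cdots\otimes(1,X_{K-1}')'$ of any $K-1$ indicator vectors. For $K=1$ this is the constant 1.
- (b) The monomials of degree below $K$ in a single $X_j$, if $X_j$ is an affine function of $\eta$ plus an error that is independent of $(Z,\eta)$ and has bounded moments up to order $8K$.
- (c) For $J=1$, the product features of two-parameter logistic items whose discriminations have at least $K$ distinct subset sums. Here the constants also depend on the item parameters.

Products and powers of measurements are classical tools for polynomial errors-in-variables models (Hausman et al., 1991), and Feng (2026) expands unknown response functions locally. Here the learner provides the expansion point.

**Proposition 2 (Ordinary regressions suffice).** Suppose that A1–A2 hold, $E|\zeta|^{2K}\le\sigma^{2K}$, and $\chi$ has order $K$. If $\psi$ contains estimates of $E(Y\mid Z)$, $E(D\mid Z)$, and $E(\chi\mid Z)$ with $L_2$ errors at most $\epsilon$, then (4) holds with $\epsilon_Y=\epsilon_D=C(\epsilon+\sigma^K)$, after enlarging $B$.

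### *3.3 Estimation procedure*

For half $h=1,2$, let $\phi_h=(\psi',\chi_h')'$, padded with zeros to a common length. Let $\mathbb H$ be the Sobolev space of order $\ell$ of coefficient vectors on $[-1,1]^d$, with norm $\|\cdot\|$. Because $\ell>d/2$, there is a random element $\Phi_h\in\mathbb H$ such that

$$\langle a,\Phi_h\rangle=a(V)'\phi_h,\qquad \|\Phi_h\|\le C|\phi_h|.$$

Split the observations into a fitting fold and an evaluation fold, each of size at least $N/3$. Write $\hat E$ for the fitting-fold mean, and choose a penalty $\lambda\ge N^{-1/2}$.

**Step 1. Cross-moments.** Define the operator $\hat\Gamma a=\hat E\{\Phi_2\langle\Phi_1,a\rangle\}$.

**Step 2. Coefficients.** For a response $R$, let each half serve as the instrument for the other:

$$\hat a_1(R)=(\hat\Gamma^*\hat\Gamma+\lambda^2)^{-1}\hat\Gamma^*\hat E(\Phi_2R),\qquad
\hat a_2(R)=(\hat\Gamma\hat\Gamma^*+\lambda^2)^{-1}\hat\Gamma\,\hat E(\Phi_1R). \tag{7}$$

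**Step 3. Estimation.** In the evaluation fold, form the residuals $R^{(h)}=R-\langle\hat a_h(R),\Phi_h\rangle$ and compute

$$\hat\theta=\frac{\sum_iD_i^{(2)}Y_i^{(1)}}{\sum_iD_i^{(2)}D_i^{(1)}}. \tag{8}$$

Each fit in (7) reduces to one linear system whose size is that of the fitting fold. It is the kernel moment estimator of Mastouri et al. (2021), and (8) has the doubly robust form used in proximal inference (Cui et al., 2024). The fits are linear in $R$, so $Y^{(1)}-\theta_0D^{(1)}$ is the residual of $Y-\theta_0D$. This is the common-smoother cancellation identified by Song and Hong (2026).

No separate correction for noise fitting is needed, even for tree learners. The learner outputs enter only as features and expansion points, so any noise that they have fitted is already accounted for in A3.

### *3.4 A product bound without a measurement model*

Let $L_h:\mathbb H\to L_2(P)$ give the latent mean of a fitted function:

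$$L_ha=E(\langle a,\Phi_h\rangle\mid Z,\eta).$$

The halves are *equatable within* $\delta$ if there are operators $M_1,M_2$ on $\mathbb H$, of norm at most $C$, such that

$$\|L_1-L_2M_1\|\le C\delta,\qquad \|L_2-L_1M_2\|\le C\delta. \tag{9}$$

These operators only have to exist; the estimator does not use them. Two halves of order $K$ are equatable within $\sigma^K$. They are equatable within 0 in Proposition 1(b), and in Proposition 1(a) when the response functions are affine in $\eta$ (Section S1.1). Define the approximation error

$$\Delta_h(R)=\inf_{a\in\mathbb H}\Big\{\|E(R\mid Z,\eta)-L_ha\|_2+\sqrt\lambda\,(1+\|a\|)\Big\}. \tag{10}$$

**Theorem 1 (Product bound).** Suppose that (1) and A1 hold, that $E|\phi_h|^8\le C$, and that the halves are equatable within $\sqrt\lambda$. For every $\alpha\in(0,1)$ there is a constant $C$ with the following property. If $\Delta_1(D)\Delta_2(D)\le1/C$, then with probability at least $1-\alpha$,

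$$|\hat\theta-\theta_0|\le C\,\Delta_1(Y-\theta_0D)\,\Delta_2(D). \tag{11}$$

The difficulty is that the bias depends on the latent second moments $L_h^*L_h$, whereas without a measurement model only $L_2^*L_1$ is observable. We show that the absolute value of the observable operator bounds the latent ones, up to $\lambda$ and a constant (Section S1.2). The instrumental-variable fit is then as accurate, up to a constant, as a penalized least-squares fit to the latent means.

### *3.5 The minimax rate*

**Theorem 2 (Minimax rate).** Let $K=\lfloor p/2\rfloor+1$ and let $B$ be sufficiently large. Let $\sigma\ge N^{-1/4}$ and $\epsilon_Y,\epsilon_D\ge0$ tend to zero as $N\to\infty$. Put

$$\tau=N^{-1/4}+\sigma^K,\qquad r_N=(\epsilon_Y+\tau)(\epsilon_D+\tau). \tag{12}$$

- (a) With product features and $\lambda=\tau^2$, we have $\hat\theta-\theta_0=O_p(r_N)$ uniformly over $\mathcal P(\sigma,\epsilon_Y,\epsilon_D)$.
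- (b) For all large $N$, every estimator $\tilde\theta$ satisfies

$$\sup_{\mathcal P(\sigma,\epsilon_Y,\epsilon_D)}P\big(|\tilde\theta-\theta_0|\ge c\,r_N\big)\ge0.4. \tag{13}$$

The lower bound already holds for calibrated binary indicators. It holds for every prescribed distribution of $V$ with $|\hat q_1|\le1/2$. It also holds in the unmoderated model with $\hat q_1=\pm1/2$.

Not observing $\eta$ therefore has the same effect as adding $\tau$ to the error of each learner. In the range of Theorem 2, root-$N$ estimation is possible if and only if

$$\max(\epsilon_Y,\epsilon_D)=O(N^{-1/4})\qquad\text{and}\qquad\sigma=O\big(N^{-1/(4K)}\big). \tag{14}$$

Under (14), the penalty $\lambda=N^{-1/2}$ suffices.

**Corollary 1 (More informative indicators).** The upper bound in Theorem 2(a) holds for any $K$ for which both halves have order $K$.

In particular, two linear indicators with independent errors of unknown distribution allow any $K$ permitted by the smoothness and moment conditions. Logistic items with generic discriminations allow $K=2^{\lfloor p/2\rfloor}$.

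**Corollary 2 (Linear latent covariates).** Suppose that $p\ge2$, that $g_Y,g_D$ and the $f_j$ are affine in $\eta$, and that $\epsilon_Y,\epsilon_D\to0$. With no restriction on the prediction error or the residualized reliability, the minimax rate is

$$(\epsilon_Y+N^{-1/4})(\epsilon_D+N^{-1/4}).$$

Corollary 2 concerns the model of Song and Hong (2026) with bounded latent covariates. Root-$N$ consistency there does not require a positive definite residualized latent covariance. Given (4), it does not require a consistent $\hat q$ either.

The corollary also shows that no correction can always match an oracle that observes $\eta$. When the coefficients are constant, least squares on $(D,\psi,\hat q,\eta)$ has the usual error $O_p(N^{-1/2}+\epsilon_Y\epsilon_D)$. The least favorable distributions are of this kind, yet with indicators the term $N^{-1/4}\epsilon_Y$ is unavoidable even when $\epsilon_D=0$. One accurate learner no longer compensates for an inaccurate one.

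### *3.6 Interval estimation*

Under (14), the bias of $\hat\theta$ can be of the same order as its standard error. A smaller evaluation fold makes the bias negligible.

**Proposition 3 (Wald intervals).** Suppose that A1–A3 and (14) hold, that both halves have order $K$, and that $\mathrm{Var}(e\mid D,Z,\eta)\ge1/B$. Use $\lambda=N^{-1/2}$ and an evaluation fold of size $n\to\infty$ with $n/N\to0$. Then $(\hat\theta-\theta_0)/\mathrm{SE}\to_dN(0,1)$ uniformly, where

$$\mathrm{SE}=\frac{\big[\sum_i\{D_i^{(2)}(Y_i^{(1)}-\hat\theta D_i^{(1)})\}^2\big]^{1/2}}{\big|\sum_iD_i^{(2)}D_i^{(1)}\big|}=O_p(n^{-1/2}).$$

This interval relies on $\sigma$ being small. We next ask what can be achieved without that assumption. Let $\mathcal C(\sigma)$ be the part of $\mathcal P(\sigma,N^{-1/4},N^{-1/4})$ with calibrated indicators. Call an interval *honest* if its coverage is at least $1-\alpha$ throughout $\mathcal C(\infty)$, where the prediction may be arbitrarily poor.

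**Theorem 3 (Optimal length of honest intervals).** Let $k=\lfloor p/2\rfloor$, $K=k+1$, and $0<\alpha\le1/4$, and let $B$ be sufficiently large. For $N^{-1/4}\le\sigma\to0$,

$$\inf_{I\ \mathrm{honest}}\ \sup_{\mathcal C(\sigma)}E\{\mathrm{length}(I)\}\asymp N^{-1/2}+\sigma^{2k}. \tag{15}$$

A single interval attains this order for all $\sigma$. By contrast, $\hat\theta$ with $\lambda=N^{-1/2}$ has error $O_p(N^{-1/2}+\sigma^{2k+2})$ on $\mathcal C(\sigma)$, also without knowledge of $\sigma$.

The gap arises because the indicators may reveal only $p$ moments of $\zeta$. They cannot rule out that the learner is badly wrong for a fraction of order $\sigma^{2k}$ of the population. Table 1 summarizes both theorems.

**Table 1.** What the indicators achieve when $\epsilon_Y,\epsilon_D=O(N^{-1/4})$

| Indicators per latent covariate | Minimax error | Largest order of $\sigma$ for root-$N$ estimation | Largest order of $\sigma$ for honest root-$N$ intervals |
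|---|---|---|---|
| 0 or 1 | $N^{-1/2}+\sigma^2$ | $N^{-1/4}$ | Not attainable |
| 2 or 3 | $N^{-1/2}+\sigma^4$ | $N^{-1/8}$ | $N^{-1/4}$ |
| 4 or 5 | $N^{-1/2}+\sigma^6$ | $N^{-1/12}$ | $N^{-1/8}$ |
| 6 or 7 | $N^{-1/2}+\sigma^8$ | $N^{-1/16}$ | $N^{-1/12}$ |

*Note.* The last column refers to calibrated indicators.

## 4. Discussion

The learner and the indicators do different jobs. The learner locates the latent covariates to within $\sigma$, and the indicators remove the first terms of the confounding around that location. Good prediction drives the residualized reliability toward zero, so the local coefficients become poorly determined. But a poorly determined direction also carries little confounding, and Theorem 1 balances the two effects.

The norm in A3 matters. If only $E|\zeta|^2\le\sigma^2$ is assumed, an error of order $\sigma^2$ is unavoidable for every fixed $p$ (Section S1.6). Mean squared prediction error alone therefore cannot justify a higher-order correction.

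The results have limitations. They concern rates for bounded latent covariates and a fixed number of moderators, and we report no simulations. Consistency under nonlinear confounding requires $\sigma\to0$, as the lower bound shows. The interval in Theorem 3 needs calibrated indicators and a known bound $B$, and its constant is conservative. In the unmoderated model, our lower bound uses a discrete prediction. A smoothly distributed prediction combined with additional smoothness of $g_Y$ and $g_D$ might allow faster rates there.

## 5. Conclusion

For DML, a nonlinear latent covariate with $p$ indicators is equivalent in minimax rate to an additional learning error of $N^{-1/4}+\sigma^{\lfloor p/2\rfloor+1}$. Split-half DML attains this rate without a measurement model. Verifying the prediction from the data costs one further pair of indicators.

## Supporting Information

### S1. Theoretical derivations

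Throughout, $\mathcal F$ is the $\sigma$-field generated by $(Z,\eta)$.

***S1.1 Order and equatability (Propositions 1–2)***

*Proposition 1(a).* By A1, $F$ is the tensor product of the vectors $(1,f_j')'$ for $j<K$. Define

$$G_j(V,\zeta)=\{\partial_\eta f_j(V,\hat q)\}^{-1}\{f_j(V,\hat q+\zeta)-f_j(V,\hat q)\}=\zeta+O(|\zeta|^2).$$

To each monomial $\zeta_{i_1}\cdots\zeta_{i_m}$ with $i_1\le\dots\le i_m$ and $m<K$, assign the product $G_{1,i_1}\cdots G_{m,i_m}$. This product equals the monomial plus terms of higher degree. The Taylor polynomials of degree $K-1$ of these products are therefore related to the monomials by a triangular matrix with unit diagonal.

Hence one linear combination of the products has the same Taylor polynomial of degree $K-1$ as $\zeta\mapsto g(V,\hat q+\zeta)$. Since $s\ge K$, Taylor's theorem bounds the difference by $C|\zeta|^K$.

Each product uses each indicator vector at most once, so the combination has the form $a(V)'F(V,\eta)$. The entries of $a$ are polynomials in the inverse Jacobians and in the derivatives of $g$ and the $f_j$ of order at most $K-1$, evaluated at $(V,\hat q)$. Because $\hat q$ is a subvector of $V$ and $s\ge K-1+\ell$, their $C^\ell$ norms are bounded.

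*Proposition 1(b).* By independence, the conditional mean of a monomial in $X_j$ is the same monomial in $f_j(\eta)$, plus terms of lower degree with bounded constant coefficients. These means form a basis of the polynomials in $\eta$ of degree below $K$, and the change of basis is bounded in both directions. Expanding the Taylor polynomial of $g$ in this basis gives (6).

*Proposition 1(c).* The product features span the indicators of all response patterns. The probability of a pattern is a constant times $e^{\beta\eta}w(\eta)$, where $\beta$ is a subset sum of the discriminations and $w>0$ is common to all patterns. For $K$ distinct values of $\beta$, the Wronskian is a positive function times a nonzero Vandermonde determinant. We can therefore match the first $K$ Taylor coefficients of $g$, and the argument in (a) completes the proof.

*Equatability.* Apply (6) for half 2 to each entry of $F_1$. This gives $|F_1-A(V)F_2|\le C|\zeta|^K$ for a matrix function $A$ of bounded $C^\ell$ norm. For $a=(a_\psi,a_\chi)$, put $M_1a=(a_\psi,A'a_\chi)$. Multiplication by a $C^\ell$ function is bounded on $\mathbb H$, and $\sup|a|\le C\|a\|$. Thus

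$$\|L_1a-L_2M_1a\|_2\le C\|a\|\,(E|\zeta|^{2K})^{1/2}\le C\sigma^K\|a\|.$$

The construction of $M_2$ is symmetric. In (b), and in (a) with affine response functions, $F_1$ and $AF_2$ are polynomials in $\zeta$ of degree below $K$ with the same Taylor coefficients. They are therefore equal.

*Proposition 2.* Equation (1) gives

$$h_Y=E(Y\mid Z)-\theta_0E(D\mid Z)-E(g_Y\mid Z).$$

By (6) and Jensen's inequality, $E(g_Y\mid Z)$ is within $C\sigma^K$ of $a(V)'E(\chi\mid Z)$ in $L_2$. Replacing the three conditional means by their estimates adds at most $C\epsilon$. The same argument applies to $h_D$. ∎

***S1.2 Observable control of the latent norm***

We use the Löwner–Heinz inequality (Heinz, 1951): if bounded self-adjoint operators satisfy $0\preceq S\preceq S'$, then $S^{1/2}\preceq S'^{1/2}$. It is a standard tool in regularization theory (Natterer, 1984), where the comparison between operators is assumed. Here the comparison follows from equatability.

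By A1, $\Gamma=E\hat\Gamma=L_2^*L_1$. Put

$$Q_1=(\hat\Gamma^*\hat\Gamma+\lambda^2)^{1/4},\qquad Q_2=(\hat\Gamma\hat\Gamma^*+\lambda^2)^{1/4}.$$

**Lemma S1.** If (9) holds with $\delta=\sqrt\lambda$ and $\|\hat\Gamma-\Gamma\|\le C\lambda$, then $\|L_ha\|_2\le C\|Q_ha\|$ for all $a\in\mathbb H$ and $h=1,2$.

*Proof.* Let $G=L_1^*L_1$. Then

$$G=M_1^*\Gamma+(L_1-L_2M_1)^*L_1,$$

so

$$\|Ga\|\le C\|\Gamma a\|+C\sqrt\lambda\,\|L_1a\|_2. \tag{S1}$$

Since $\|L_1a\|_2^2\le\|a\|\,\|Ga\|$, the last term of (S1) is at most $\tfrac12\|Ga\|+C\lambda\|a\|$. Absorbing the first part and replacing $\Gamma$ by $\hat\Gamma$ gives

$$\|Ga\|\le C\|\hat\Gamma a\|+C\lambda\|a\|.$$

Hence $G^2\preceq C(\hat\Gamma^*\hat\Gamma+\lambda^2)=CQ_1^4$. The Löwner–Heinz inequality gives $G\preceq CQ_1^2$, which is the claim for $h=1$. The case $h=2$ is symmetric. ∎

***S1.3 The product bound (Theorem 1)***

The proof uses finitely many events obtained from Chebyshev's inequality. We choose the constants so that their total failure probability is at most $\alpha$. The expected squared Hilbert–Schmidt norm of $\hat\Gamma-\Gamma$ is at most $C/N\le C\lambda^2$, so Lemma S1 applies on the first such event.

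(i) *The fitted coefficients.* Let $R$ be $D$ or $Y-\theta_0D$. Choose a nonrandom $a^\circ$ that attains (10) for $h=1$ within a factor of 2, and put $r=E(R\mid\mathcal F)-L_1a^\circ$. By A1,

$$\hat E(\Phi_2R)-\hat\Gamma a^\circ=L_2^*r+\xi,$$

where $\xi$ is a centered sample mean with $E\|\xi\|^2\le C(1+\|a^\circ\|)^2/N$. We may therefore assume that $\|\xi\|\le C\lambda(1+\|a^\circ\|)$.

Equation (7) gives

$$\hat a_1(R)-a^\circ=-\lambda^2Q_1^{-4}a^\circ+Q_1^{-4}\hat\Gamma^*(L_2^*r+\xi).$$

Using $Q_1^{-1}\hat\Gamma^*=\hat\Gamma^*Q_2^{-1}$, we obtain

$$Q_1\{\hat a_1(R)-a^\circ\}=-\lambda^2Q_1^{-3}a^\circ+Q_1^{-2}\hat\Gamma^*\,Q_2^{-1}(L_2^*r+\xi). \tag{S2}$$

We have $\|Q_h^{-1}\|\le\lambda^{-1/2}$ and $\|Q_1^{-2}\hat\Gamma^*\|\le1$. Lemma S1 gives $\|Q_2^{-1}L_2^*\|=\|L_2Q_2^{-1}\|\le C$. The norm of (S2) is therefore at most

$$\sqrt\lambda\,\|a^\circ\|+C\|r\|_2+\lambda^{-1/2}\|\xi\|\le C\Delta_1(R).$$

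Apply Lemma S1 for half 1, together with $\sqrt\lambda\,\|a\|\le\|Q_1a\|$. This proves the case $h=1$ of

$$\|E(R\mid\mathcal F)-L_h\hat a_h(R)\|_2+\sqrt\lambda\,\{1+\|\hat a_h(R)\|\}\le C\Delta_h(R). \tag{S3}$$

The case $h=2$ is symmetric.

(ii) *The evaluation fold.* Condition on the fitting fold. Given $\mathcal F$, the elements $\Phi_1$, $\Phi_2$, and $(Y,D)$ are independent. Hence

$$E\{R^{(1)}D^{(2)}\}=E\,\mathrm{Cov}(R,D\mid\mathcal F)+E\big[E\{R^{(1)}\mid\mathcal F\}\,E\{D^{(2)}\mid\mathcal F\}\big]. \tag{S4}$$

By (S3), the last term is at most $C\Delta_1(R)\Delta_2(D)$ in absolute value. By the moment bounds and the Cauchy–Schwarz inequality, the standard deviation of the evaluation-fold mean of $R^{(1)}D^{(2)}$ is at most

$$CN^{-1/2}\{1+\|\hat a_1(R)\|\}\{1+\|\hat a_2(D)\|\}\le C\Delta_1(R)\Delta_2(D). \tag{S5}$$

The last inequality uses $N^{-1/2}\le\lambda$ and (S3).

(iii) *The ratio.* By linearity of (7), $\hat\theta-\theta_0$ is the ratio of the evaluation-fold means for $R=Y-\theta_0D$ and $R=D$. For the numerator, the covariance term in (S4) is $E(ev)=0$. For the denominator, it is $Ev^2\ge1/B$. The denominator therefore exceeds $1/(2B)$ when $\Delta_1(D)\Delta_2(D)$ is small enough, and (11) follows. ∎

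***S1.4 Upper bounds and Wald intervals (Theorem 2(a), Corollaries 1–2, Proposition 3)***

Suppose that both halves have order $K$. Use the coefficients in (4) for $\psi$ and those in (6) for $\chi_h$. Then

$$\Delta_h(Y-\theta_0D)\le C(\epsilon_Y+\sigma^K+\sqrt\lambda),\qquad \Delta_h(D)\le C(\epsilon_D+\sigma^K+\sqrt\lambda). \tag{S6}$$

For $\lambda=\tau^2$, the halves are equatable within $\sqrt\lambda$, so Theorem 1 gives Corollary 1. Two halves of $\lfloor p/2\rfloor$ indicator vectors each, with Proposition 1(a), give Theorem 2(a).

In Corollary 2, take one indicator vector per half and $\lambda=N^{-1/2}$. The halves are equatable within 0, and affine $g_Y,g_D$ are reproduced exactly. The term $\sigma^K$ therefore disappears from (S6), which gives the upper bound.

For Proposition 3, all the errors in (S6) are $O(\sqrt\lambda)$, and the halves are equatable within $\sqrt\lambda$. By (S3), the fitted coefficients have norm $O_p(1)$. Condition on the fitting fold and consider

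$$W=D^{(2)}\{Y^{(1)}-\theta_0D^{(1)}\}.$$

By (S4), its mean is $O_p(N^{-1/2})=o_p(n^{-1/2})$. Its fourth moment is $O_p(1)$. Conditioning further on $D$, $\mathcal F$, and the indicators shows that

$$EW^2\ge B^{-1}E\{D^{(2)}\}^2\ge B^{-1}Ev^2\ge B^{-2}.$$

Lyapunov's theorem and the law of large numbers therefore apply along every sequence of distributions in the class. The mean of $D^{(2)}D^{(1)}$ over the evaluation fold is $Ev^2+o_p(1)$, so $\hat\theta$ is consistent. Replacing $\theta_0$ by $\hat\theta$ changes the mean of $W^2$ by $o_p(1)$. Slutsky's lemma completes the proof. ∎

***S1.5 The lower bound (Theorem 2(b), Corollary 2)***

The construction uses two known ideas. Binary items with linear response functions reveal only finitely many latent moments (Lord, 1965). A function of $Z$ can be hidden by randomizing it over a fine partition (Balakrishnan et al., 2023; Jin & Syrgkanis, 2024). We combine them with a Chebyshev construction that makes $2m-1$ indicators behave like a single one.

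(i) *Latent distributions.* Let $T_m(\cos\varphi)=\cos m\varphi$ be the Chebyshev polynomial. For $u\in\{-1,0,1\}$, let $\nu_u$ be the distribution of

$$x=\cos\frac{\arccos u+2\pi I}{m},\qquad I\ \text{uniform on}\ \{0,\dots,m-1\}.$$

Then $T_m(x)=u$. Averaging over $I$ gives $ET_j(x)=0$ whenever $m$ does not divide $j$. Consequently, for any polynomial of degree below $2m$,

$$\int\sum_{j<2m}\gamma_jT_j\,d\nu_u=\gamma_0+\gamma_mu. \tag{S7}$$

Let $V$ have any distribution with $|\hat q_1|\le1/2$. Independently of $V$, draw a label $u$ and then $x\sim\nu_u$. For $0<t\le\min(\sigma,1/4)$, set

$$\eta_1=\hat q_1+tx,\qquad \eta_i=\hat q_i\quad(i\ge2).$$

The coordinates $X_{ji}$ are conditionally independent, take the values $\pm2$, and have mean $\eta_i$.

(ii) *Two designs.* Let $D,Y\in\{-1,1\}$ depend on the other variables only through $u$. For a small constant $c_0$, put

$$a=c_0(\epsilon_Y+t^m),\qquad b=c_0(\epsilon_D+t^m),\qquad \theta_*=\frac{ab}{1-b^2}.$$

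| | Distribution of $u$ | $E(D\mid u)$ | $E(Y\mid D,u)$ | $\theta_0$ |
|---|---|---|---|---|
| Design 0 | $\pm1$ with probability $1/2$ each | $bu$ | $\theta_*D+(a-\theta_*b)u$ | $\theta_*$ |
| Design 1 | $\pm1$ with probability $1/4$ each, otherwise 0 | $2bu$ | $2au$ | $0$ |

In both designs,

$$Eu=ED=EY=E(uDY)=0,\qquad E(uD)=b,\qquad E(uY)=a,\qquad E(DY)=2ab. \tag{S8}$$

Every function of $(D,Y)$ is a linear combination of $1,D,Y,DY$. By (S7)–(S8), the designs therefore agree on the expectation of any function of $(D,Y)$ times any polynomial in $x$ of degree below $2m$.

(iii) *Indistinguishability.* Given $V$ and $x$, the probability of an indicator pattern is a polynomial in $x$ of degree at most $p$. Its coefficient of $x^j$ is $O(t^j)$. We make two choices of $(m,t)$.

- Take $m=K$ and $t=\sigma$. Since $p<2K$, the observed distributions are identical.
- Take $m=1$ and $t=c_1N^{-1/4}$. The probabilities of each value of $(X_1,\dots,X_p,D,Y)$ given $V$ differ by $O(t^2)$ and are bounded away from zero. The chi-square divergence for one observation is thus at most $Cc_1^4/N$. For small $c_1$, the total variation distance between the samples is at most $0.1$.

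Use whichever choice gives the larger $t^m$. Then $t^m\ge c\tau$, and so $\theta_*\ge cr_N$.

(iv) *Membership in the model.* Let $Z=(V,Z_0)$, with $Z_0$ independent of $V$ and uniform on $[0,1]$. Partition $[0,1]$ into $H$ equal intervals. Assign the intervals independent labels from the distribution in the table, and let $u=u(Z_0)$ be the resulting step function.

Fix any assignment. In either design, $E(Y-\theta_0D\mid D,u)=\beta(\epsilon_Y+t^m)u$ with $|\beta|\le2c_0$. This equals $h_Y+g_Y$ for

$$h_Y(Z)=\beta\epsilon_Yu(Z_0),\qquad g_Y(V,\eta)=\beta\,t^mT_m\{(\eta_1-\hat q_1)/t\}. \tag{S9}$$

We have $|h_Y|\le\epsilon_Y$. The function $g_Y$ is a polynomial whose coefficients are bounded uniformly in $t\le1$. The equation for $D$ is represented in the same way. Also $|\zeta|\le\sigma$ and $Ev^2\ge3/4$. Every assignment therefore gives a member of $\mathcal P(\sigma,\epsilon_Y,\epsilon_D)$ with the value of $\theta_0$ in the table.

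If $\hat q_1=\pm1/2$, the two sets of possible values of $\eta_1$ are at least $1/2$ apart. Fixed smooth cutoff functions then turn (S9) into a function of $\eta$ alone, which gives the unmoderated version.

For $m=1$, we may instead take $g_Y=\beta\eta_1$ and move $-\beta\hat q_1$ into $h_Y$, as (4) permits, and likewise for $D$. This choice lies in the linear model of Corollary 2.

(v) *Conclusion.* With probability at least $1-N^2/H$, no two observations fall in the same interval. On this event, averaging over the assignments reproduces the independent sampling in (i)–(iii). For large $H$, the two mixtures are therefore within total variation distance $0.2$.

The events $|\tilde\theta|<\theta_*/2$ and $|\tilde\theta-\theta_*|<\theta_*/2$ are disjoint. Under one of the mixtures, the error is thus at least $\theta_*/2$ with probability at least $0.4$. The same then holds under some fixed assignment. This proves (13), and the choice $m=1$ proves the lower bound in Corollary 2. ∎

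***S1.6 Honest intervals (Theorem 3)***

(i) *Upper bound.* Calibrated halves are equatable within 0, so Theorem 1 applies with $\lambda=N^{-1/2}$ whatever the prediction error. Equation (S6) gives the stated rate for $\hat\theta$.

Let $\mu=\sum_{i\le J}E\zeta_i^{2k}$. Because $\zeta$ is bounded, $E|\zeta|^{2K}\le C\mu$. Truncate $\hat\theta$ to $[-B,B]$. Throughout $\mathcal C(\infty)$, with probability at least $1-\alpha/2$,

$$|\hat\theta-\theta_0|\le C(N^{-1/2}+\mu).$$

This follows from Theorem 1 when $N^{-1/2}+\mu$ is small, and from the truncation otherwise.

By A1, the sample mean $\hat\mu$ of

$$\sum_{i\le J}\ \prod_{j\le2k}(X_{ji}-\hat q_i)$$

is unbiased for $\mu$ and has variance at most $C/N$. Hence the interval

$$\hat\theta\pm C\{N^{-1/2}+\max(\hat\mu,0)\} \tag{S10}$$

is honest for a suitable $C$. On $\mathcal C(\sigma)$ we have $\mu\le J\sigma^{2k}$, so its expected length is at most $C(N^{-1/2}+\sigma^{2k})$.

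(ii) *Reduction for the lower bound.* We use the two-point argument of Low (1997). If two members of $\mathcal C(\infty)$ give samples within total variation distance $0.1$, an honest interval contains both values of $\theta_0$ with probability at least $0.9-2\alpha\ge0.4$ under either.

The designs of Section S1.5 with $m=1$ and $\epsilon_Y=\epsilon_D=0$ give the term $N^{-1/2}$. No step function is needed in this case. It remains to find $P_0\in\mathcal C(\sigma)$ and $P_1\in\mathcal C(\infty)$ that have identical observed distributions and coefficients differing by $c\sigma^{2k}$.

Use the same binary indicators as before. Let $\eta_1=\hat q_1+z$ with $z$ independent of $Z$, and let $\eta_i=\hat q_i$ for $i\ge2$. Let $D,Y\in\{-1,1\}$ depend only on $z$. The observed distribution is then determined by

$$E(z^j),\quad E(z^jD),\quad E(z^jY),\quad E(z^jDY),\qquad 0\le j\le p. \tag{S11}$$

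(iii) *A small group with large prediction errors.* Take $m=2p+1$. Let $\nu$ be the distribution of $x/4$ when $u=\pm1$ is equally likely and $x\sim\nu_u$. Its support consists of $m+1$ points, none of which is zero because $m$ is odd. On this support, $u=T_m(4z)$. By (S7),

$$\int uz^j\,d\nu=0\quad(j\le2p),\qquad \int z^j\,d\nu=0\quad(j\le2p,\ j\text{ odd}). \tag{S12}$$

Let $\pi_0$ be uniform on $[-\sigma,\sigma]$. There are polynomials $\omega$ and $\kappa$ of degree at most $p$ such that

$$\int z^j\omega\,d\pi_0=\int z^j\,d\nu,\qquad \int z^j\kappa\,d\nu=\int z^j\,d\pi_0,\qquad 0\le j\le p. \tag{S13}$$

The second system has a fixed invertible Gram matrix and a bounded right-hand side, so $|\kappa|\le C$ on the support of $\nu$. In the variable $z/\sigma$, the first system also has a fixed invertible Gram matrix. Its right-hand sides are $\sigma^{-j}\int z^jd\nu$, which vanish for odd $j$. Hence $|\omega|\le C\sigma^{-2k}$ on $[-\sigma,\sigma]$.

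For $\rho=c\sigma^{2k}$ with $c$ small,

$$\pi_1=(1-\rho\omega)\pi_0+\rho\nu$$

is therefore a probability distribution with the same first $p$ moments as $\pi_0$.

(iv) *The two distributions.* Under $P_1$, let $z\sim\pi_1$ and $\theta_0=0$. Given $z$, let $Y$ and $D$ be independent. Their means are zero on $[-\sigma,\sigma]$, and are $c_0u$ and $c_0u\kappa$, respectively, on the support of $\nu$. For small $\sigma$, these sets are a fixed distance apart. Smooth bump functions therefore give $g_Y$ and $g_D$ that satisfy A2 when $c_0$ is small. Take $h_Y=h_D=0$.

By (S12)–(S13), the four moments in (S11) under $P_1$ are

$$\int z^jd\pi_0,\qquad0,\qquad0,\qquad c_0^2\rho\int z^jd\pi_0.$$

Under $P_0$, let $z\sim\pi_0$ be independent of $(D,Y)$, with $ED=0$ and $E(Y\mid D)=c_0^2\rho D$. This distribution has the same moments, belongs to $\mathcal C(\sigma)$, and has $\theta_0=c_0^2\rho\asymp\sigma^{2k}$. This proves (15). ∎

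(v) *Mean squared prediction error is not enough.* Replace both $\pi_0$ and $\pi_1$ by $(1-\rho)\delta_0+\rho\nu$ with $\rho=\sigma^2$, and redefine $\kappa$ by (S13). Step (iv) then gives two models with $E|\zeta|^2\le\sigma^2$ and identical observed distributions. Their coefficients differ by $c_0^2\sigma^2$, as claimed in Section 4.

## References

Balakrishnan, S., Kennedy, E. H., & Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Battaglia, L., Christensen, T., Hansen, S., & Sacher, S. (2024). Inference for regression with variables generated by AI or machine learning. arXiv:2402.15585.

Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V., & Uehara, M. (2022). Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291.

Bonhomme, S., Jochmans, K., & Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem. arXiv:2412.10304.

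Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., & Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal, 21*, C1–C68.

Croon, M. (2002). Using predicted latent scores in general latent structure models. In G. Marcoulides & I. Moustaki (Eds.), *Latent variable and latent structure models*. Erlbaum.

Cui, Y., Pu, H., Shi, X., Miao, W., & Tchetgen Tchetgen, E. (2024). Semiparametric proximal causal inference. *Journal of the American Statistical Association, 119*, 1348–1359.

Deaner, B., Hsiang, C.-W., & Zeleneev, A. (2026). Simple specification-free causal inference in large panels. arXiv:2503.20769.

Escanciano, J. C., & Pérez-Izquierdo, T. (2023). Automatic locally robust estimation with generated regressors. arXiv:2301.10643.

Evdokimov, K. S., & Zeleneev, A. (2023). Simple estimation of semiparametric models with measurement errors. arXiv:2306.14311.

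Feng, Y. (2026). Causal inference in possibly nonlinear factor models. arXiv:2008.13651.

Gu, Y., Yin, Q., Cai, T., & Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hausman, J. A., Newey, W. K., Ichimura, H., & Powell, J. L. (1991). Identification and estimation of polynomial errors-in-variables models. *Journal of Econometrics, 50*, 273–295.

Heinz, E. (1951). Beiträge zur Störungstheorie der Spektralzerlegung. *Mathematische Annalen, 123*, 415–438.

Hu, H., & Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

Jin, J., & Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Lord, F. M. (1965). A strong true-score theory, with applications. *Psychometrika, 30*, 239–270.

Low, M. G. (1997). On nonparametric confidence intervals. *The Annals of Statistics, 25*, 2547–2554.

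Mastouri, A., Zhu, Y., Gultchin, L., Korba, A., Silva, R., Kusner, M., Gretton, A., & Muandet, K. (2021). Proximal causal learning with kernels: Two-stage estimation and moment restriction. *Proceedings of the 38th International Conference on Machine Learning*.

Miao, W., Geng, Z., & Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika, 105*, 987–993.

Natterer, F. (1984). Error bounds for Tikhonov regularization in Hilbert scales. *Applicable Analysis, 18*, 29–37.

Song, E., & Hong, S. (2026). Correcting Bartlett factor-score error for latent covariates in partially linear double machine learning. arXiv:2610.24564.

Wang, P., Huang, Q., Huang, J., & Zhou, Y. (2026). Simultaneous inference for proximal causal learning with weak proxies. arXiv:2605.09257.
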